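# The Roots of Calibrated Estimating Equations with Partially Observed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized entropy calibration estimates a parameter from partially observed data by solving a weighted estimating equation. In the framework of Pervin, Wang and Kim (2026), the balancing constraint, and hence every weight, depends on the parameter itself. We ask how many solutions the resulting equation has.

We study correctly specified linear regression with missing responses and linear predictions. Under regularity and nondegeneracy conditions, the roots converge at the root-$N$ scale to the solutions of a Gaussian eigenvector problem. For an isotropic design with a constant, misspecified working propensity score, these solutions correspond to the critical points of a spherical spin glass.

In that design, let the sample size and then the dimension $p$ tend to infinity. With least-squares predictions and Gaussian respondent covariates, the expected number of roots is at least $2^{p/2+o(p)}$ for every entropy meeting our conditions. Under squared loss, the number is exponential with high probability, and its expectation remains exponential after cross-fitting if the variance ratio between the full and labeled samples exceeds an explicit bound. With the ideal calibration function, the expected number passes from one to exponentially many at an explicit threshold. Below it the root is unique with high probability, but for entropies with positive weights the coverage of the usual Wald region tends to zero.

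**Keywords:** Calibration, Doubly robust estimation, Multiple roots, Semi-supervised learning, Cross-fitting, Spherical spin glass.

## 1. Introduction

Calibration reweights the complete cases so that they reproduce selected features of the full sample. It is used in survey sampling (Deville and Särndal, 1992; Kwon, Kim and Qiu, 2025), causal inference (Hainmueller, 2012; Chan, Yam and Zhang, 2016) and semi-supervised mean estimation (Lee and Kim, 2026). In these applications the weights solve one convex program, after which the target is a weighted average.

Pervin, Wang and Kim (2026), henceforth PWK, extend generalized entropy calibration to parameters defined by estimating equations. They balance a prediction of the estimating function, so the convex program changes with the candidate parameter value. Parameter-dependent constraints also occur in the empirical likelihood of Qin, Zhang and Leung (2009), whereas Han (2014) evaluates the constraints at preliminary estimates. Once the weights move with the parameter, even the normal equations of least squares become nonlinear. It is then natural to ask whether they have a solution, and whether they have only one.

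We show that uniqueness can fail badly in a case that appears favorable, namely a correctly specified linear regression. There the conditional mean of the estimating function vanishes at the true parameter. Calibration is unaffected by rescaling a constraint, so it does not ignore a small calibration function. Instead, the weights depend on the direction from which the candidate approaches the truth. A root is a direction that reproduces itself, and there can be exponentially many. The theory of PWK assumes noncollinear calibration covariates and does not cover this case.

Multiple roots are a classical concern for estimating equations (Small, Wang and Yang, 2000). Singular moment conditions (Andrews and Guggenberger, 2019), parameters that disappear at a null value (Davies, 1977) and degenerate cross-fitted statistics (Fava, 2026; He and Yan, 2026) also call for nonstandard analysis. We know of no earlier description of the root set for parameter-dependent calibration. Our counts draw on the theory of critical points of spherical spin glasses (Auffinger, Ben Arous and Černý, 2013; Fyodorov, 2015; Subag, 2017; Belius et al., 2022) and on the related theory of random tensors (Draisma and Horobeţ, 2016). The counting formulas for isotropic fields belong to that literature. What is new is the reduction of calibration to such fields, its consequences for inference, and the analysis of the cross-fitted equation, whose limit is not isotropic.

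There are three contributions. First, we reduce the calibrated equation exactly to an eigenvector problem, give a condition for the existence of a root, and derive the limit law of the whole root set. Second, for an isotropic design with a misspecified constant propensity model, we determine the exponential growth rate of the expected number of roots, and show that uniqueness does not rescue the usual variance formula. Third, for squared loss and Gaussian respondent covariates, we show that cross-fitting need not remove the multiplicity.

Section 2 gives the setup and Section 3 the reduction. Section 4 contains the large-sample results, and Section 5 treats computation and cross-fitting. Section 6 works out two entropies in closed form, and Section 7 concludes. Regularity conditions and proofs are in the supplementary material that follows.

## 2. Basic Setup

We observe $N$ independent copies of $(O,\delta,\delta Y)$. The vector $O$ is always observed and contains the regressors $X\in\mathbb R^p$, and $\delta$ indicates whether $Y$ is observed. Throughout, the response is missing at random and the outcome-regression (OR) model is correct:
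$$
Y=X^\top\theta_0+\epsilon,\qquad E(\epsilon\mid O,\delta)=0 .
$$
The estimating function is $U(\theta)=X(Y-X^\top\theta)$. Write $\Sigma=E(XX^\top)$ and $\hat\Sigma=N^{-1}\sum_iX_iX_i^\top$.

Given a linear prediction $\hat Y=X^\top\tilde\beta$, the calibration function of PWK is
$$
b(\theta;O)=XX^\top(\tilde\beta-\theta).
$$
Two choices are of main interest. The *ideal predictor* $\tilde\beta=\theta_0$ gives the optimal function $E\{U(\theta)\mid O\}$ in their theory. The *least-squares predictor* takes $\tilde\beta$ to be the complete-case least-squares estimator.

Let $G$ be a strictly convex entropy, with $g=G'$ and $f=g^{-1}$. Let $\pi(O;\hat\varphi)$ be a fitted working propensity-score (PS) model, and put $z(O;\varphi)=(1,g\{1/\pi(O;\varphi)\})^\top$. If the working model is constant, the second entry is redundant and we take $z=1$. For each $\theta$, the weights minimize $\sum_i\delta_iG(\omega_i)$ subject to
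$$
\sum_i(\delta_i\omega_i-1)z(O_i;\hat\varphi)=0,\qquad \sum_i(\delta_i\omega_i-1)b(\theta;O_i)=0. \tag{1}
$$
The estimator is defined as a solution of
$$
\sum_i\delta_i\,\hat\omega_i(\theta)\,X_i(Y_i-X_i^\top\theta)=0. \tag{2}
$$

At $\theta=\tilde\beta$ the second constraint in (1) is empty. We set this point aside and write $\mathcal R_N$ for the set of all other roots. For the least-squares predictor with a constant working model, $\tilde\beta$ is itself an additional root, and it makes no use of the unlabeled data.

## 3. Roots as Eigenvectors

Write $\theta=\tilde\beta+N^{-1/2}h$ with $h\ne0$, and let $u=h/\|h\|$. The second constraint in (1) is equivalent to
$$
\sum_i(\delta_i\omega_i-1)X_iX_i^\top u=0 . \tag{3}
$$
The weights therefore depend on $\theta$ only through $u$, and they are unchanged when $u$ is replaced by $-u$. Denote them by $\hat\omega_i(u)$, and define
$$
\hat\xi(u)=N^{-1/2}\sum_i\delta_i\hat\omega_i(u)X_i(Y_i-X_i^\top\tilde\beta),\qquad u\in S^{p-1}.
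$$

**Theorem 3.1 (Reduction and existence).** *Suppose that $\hat\Sigma$ is nonsingular and that the weights $\hat\omega(u)$ exist for every $u$ and are continuous in $u$.*

*(a) The point $\tilde\beta+N^{-1/2}h$, $h\neq0$, is a root if and only if $\hat\xi(h/\|h\|)=\hat\Sigma h$.*

*(b) If $\hat\xi$ has no zero, then $\mathcal R_N$ is nonempty.*

Thus the roots correspond to directions $u$ for which $\hat\xi(u)$ is parallel to $\hat\Sigma u$. Existence holds for a topological reason, and nothing in the argument limits the number of such directions.

## 4. Large-sample properties

The conditions are listed in Section A. Assumption 1 concerns moments and the preliminary estimators. Assumptions 2 and 3 say that calibration in each fixed direction is a regular problem. Assumption 2 requires that $X$ contain no constant term; Remark 1 discusses an intercept.

### 4.1 Limit of the root set

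Let $\omega^*(u)$ be the population calibration weight in direction $u$, and let $\psi$ be the influence function of $\tilde\beta$. Define
$$
A(u)=E\{\delta\omega^*(u)XX^\top\},\qquad \phi(u)=\delta\omega^*(u)X\epsilon-A(u)\psi .
$$
Let $(\beta_\infty,\xi)$ be centered Gaussian with the same covariance structure as $(\psi,\phi)$.

**Theorem 4.1 (Limit of the root set).** *Fix $p$. Under Assumptions 1–3, $\hat\xi(u)=N^{-1/2}\sum_i\phi_i(u)+o_p(1)$ uniformly in $u$, and $\hat\xi$ converges weakly to $\xi$ in $C^1(S^{p-1})$. Suppose also that $\operatorname{Var}\xi(u)$ is nonsingular for every $u$. Then*
$$
\mathcal H=\{h\ne0:\ \xi(h/\|h\|)=\Sigma h\}
$$
*is almost surely finite and nonempty, and*
$$
\bigl(\sqrt N(\mathcal R_N-\theta_0),\ |\mathcal R_N|\bigr)\xrightarrow{d}\bigl(\beta_\infty+\mathcal H,\ |\mathcal H|\bigr),
$$
*where sets are compared in Hausdorff distance. The correctness of the PS model is not assumed.*

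Every root is root-$N$ consistent. Distinct points of $\mathcal H$, however, give estimators that differ by the same order as their sampling error. A correct PS model rules this out.

**Corollary 1 (Correct PS model).** *Under Assumptions 1–3, if the working PS model converges to the true propensity score $\pi$, then uniformly over $\hat\theta\in\mathcal R_N$,*
$$
\sqrt N(\hat\theta-\theta_0)=\Sigma^{-1}N^{-1/2}\sum_i\delta_iX_i\epsilon_i/\pi_i+o_p(1).
$$

The question is therefore of first-order importance when the PS model is wrong, which is when the OR half of double robustness is needed.

### 4.2 Number of roots under a misspecified PS model

We call the design *isotropic* if the following conditions hold, with $\rho,\tau,\sigma$ and the law of $R$ not depending on $p$.

- $P(\delta=1)=\rho$. Given $\delta=1$, $X=RZ$, where $Z\sim N(0,I_p)$ and $R$ is independent of $Z$, takes values in a compact subset of $(0,\infty)$ and has $ER^2=1$.
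- $E(XX^\top)=\tau I_p$ with $\Delta=\tau-1\neq0$.
- $E(\epsilon^2\mid O,\delta)=\sigma^2>0$, and the working PS model is constant.

The parameter $\tau$ compares the covariate variance in the full sample with that among respondents. For example, $R$ may be a site-specific scale included in $O$, with a response rate that varies by site. The true propensity score can then be bounded away from zero and one uniformly in $p$.

Let $T=RZ_1$. Expectations involving $R$, $Z$ or $T$ refer to the respondents' law. The population weights are $\omega^*(u)=w(u^\top X)/\rho$, where
$$
w(t)=\rho f(\alpha+\ell t^2),\qquad Ew(T)=1,\qquad E\{T^2w(T)\}=\tau . \tag{4}
$$
Set $\bar w=0$ for the ideal predictor and $\bar w=E\{R^2w(T)\}$ for the least-squares predictor. Define $W(t)=\int_0^t\{w(s)-\bar w\}\,ds$ and
$$
\zeta(t)=E\bigl\{W(RZ_1)\,W(RtZ_1+R\sqrt{1-t^2}\,Z_2)\bigr\},\qquad
\kappa=\frac{E\{R^4w'(T)^2\}}{E[R^2\{w(T)-\bar w\}^2]} .
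$$
Neither quantity depends on $p$. A centered Gaussian field $H$ on $S^{p-1}$ with covariance $\zeta(u^\top v)$ is known as a spherical spin glass. Assumption 4 asks that the power series of $\zeta$ have radius of convergence greater than one.

**Theorem 4.2 (Number of roots).** *Consider the isotropic design with either predictor, and suppose Assumptions 1–4 hold for each $p\ge2$. As $N\to\infty$, $|\mathcal R_N|$ converges in distribution to $\mathcal M_p$, half the number of critical points of $H$. Moreover:*

*(a) $E\mathcal M_2=\sqrt{1+3\kappa}>1$.*

*(b) If $\kappa<1$, then $E\mathcal M_p\to1$ and $P(\mathcal M_p=1)\to1$ as $p\to\infty$.*

*(c) If $\kappa>1$, then $p^{-1}\log E\mathcal M_p\to\frac12\log\kappa$.*

The ratio $\kappa$ measures how quickly the weights change with direction, relative to their size. Fitting the predictor removes a constant from the weights, and the effect on $\kappa$ is large.

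**Corollary 2 (Least-squares predictions).** *In Theorem 4.2, take the least-squares predictor and any $\tau\ne1$.*

*(a) If $R\equiv1$, then $\kappa\ge2$ for every entropy satisfying the assumptions. Hence $E\mathcal M_p\ge2^{p/2+o(p)}$.*

*(b) Under squared loss, $\kappa>4/3$ for every law of $R$.*

*(c) Under squared loss with $R\equiv1$, the probability tends to one as $p\to\infty$ that $\mathcal H$ contains at least $e^{0.013p}$ points with*
$$
\|h\|\ge\frac{2|\Delta|}{\tau}\,\sigma\sqrt{p/\rho}.
$$

On the same scale, the error of the least-squares estimator has norm about $\sigma\sqrt{p/\rho}$. For $\tau=2$, exponentially many roots therefore lie at least about as far from that estimator as it lies from the truth.

**Remark 1.** Suppose the regressors are $(1,X^\top)^\top$ with $EX=0$, and write $h=(h_0,h')$ with $h'\ne0$. The calibration space contains $(h'^\top X)^2-h_0^2$, so the population weights are again given by (4), with $u=h'/\|h'\|$. The slope equations defining $\mathcal H$ are unchanged, and the remaining equation determines $h_0$ linearly. If Assumption 3 holds on compact sets of such directions, the proof of Theorem 4.1 applies there. Then $\mathcal M_p$ is an asymptotic stochastic lower bound for the number of roots.

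### 4.3 Inference when the root is unique

Under a correct OR model, the variance formula in Corollary 2 of PWK becomes $\Sigma^{-1}V\Sigma^{-1}$, with $V=E(\delta\omega^{*2}\epsilon^2XX^\top)$. Let $V(u)$ denote this matrix for the weights $\omega^*(u)$. The Wald statistic at a root $\hat\theta$ with direction $\hat u$ is
$$
N(\hat\theta-\theta_0)^\top\Sigma\,V(\hat u)^{-1}\Sigma\,(\hat\theta-\theta_0).
$$
Let $\mathcal W_N$ be its smallest value over $\mathcal R_N$. Replacing $\Sigma$ and $V(\cdot)$ by uniformly consistent estimates does not affect the next result.

**Theorem 4.3 (Failure of the Wald region).** *In Theorem 4.2, take the ideal predictor and suppose $\kappa<1$. Let $\varrho=E\{T^2w(T)^2\}/E\{R^2w(T)^2\}$. As $N\to\infty$, $\mathcal W_N$ converges in distribution to a variable $\mathcal W^{(p)}$, and*
$$
\frac{\mathcal W^{(p)}}p\longrightarrow\frac{(1+\varrho)^2}{4\varrho}\quad\text{in probability as }p\to\infty .
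$$
*If $f>0$, then $\varrho\neq1$. Whenever $\varrho\neq1$, the limiting coverage of the $\chi^2_p$ Wald region, at any fixed level, tends to zero as $p\to\infty$.*

The normal approximation is valid for weights computed in a fixed direction. It fails at the root because the direction has been selected by the errors themselves.

## 5. Computation and Cross-Fitting

### 5.1 Profile optimization

PWK propose to compute the estimator by maximizing the profile dual objective, which equals $-N^{-1}$ times the minimized entropy. For a single linear predictor, this does not select among the points of $\mathcal R_N$. By (3), the objective is constant along each punctured line through $\tilde\beta$. It attains its maximum at $\tilde\beta$, where the second constraint in (1) disappears. Our results concern equation (2), which is the definition used in their theory.

### 5.2 Calibration via cross-fitting

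Split the sample into $K$ folds of equal size, up to rounding, independently of the data. Let $\hat\beta^{(-k)}$ be the complete-case least-squares estimator computed without fold $k$. For a unit in fold $k$, PWK's cross-fitted construction uses
$$
b(\theta;O_i)=X_iX_i^\top(\hat\beta^{(-k)}-\theta)
$$
and pools the constraint over folds. No value of $\theta$ now makes the calibration function vanish, so one might expect uniqueness to return. Let $\mathcal M^{(K)}_{N,p}$ be the number of roots of the resulting equation (2).

**Theorem 5.1 (Cross-fitting).** *Consider the isotropic design with $R\equiv1$ and $\tau>1$. Assume $E\|X\|^4<\infty$, use squared loss, and fix $K\ge2$. Put*
$$
\Theta=\liminf_{p\to\infty}\ p^{-1}\log\ \liminf_{N\to\infty}E\mathcal M^{(K)}_{N,p}.
$$
*If $\tau/(\tau-1)<K+2\sqrt{K-1}$, then $\Theta>0$. If $\tau/(\tau-1)<K$, then*
$$
\Theta\ge\frac12\log\Bigl\{2-\frac{\tau}{K(\tau-1)}\Bigr\}.
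$$

For $K=4$, the number of folds in PWK's simulations, the first condition is $\tau>2/\sqrt3\approx1.155$. Every $\tau>1$ satisfies it once $K$ is large enough. The roots counted in the proof lie at distance of order $\sqrt{p/N}$ from the least-squares estimator.

**Remark 2.** Balancing every entry of $XX^\top$ makes the weights free of $\theta$. Equation (2) is then linear with matrix $\hat\Sigma$ and has exactly one root. Under the corresponding versions of Assumptions 2 and 3, the proof of Theorem 4.1 with $u$ absent gives a normal limit. The cost is $p(p+1)/2$ constraints in place of $p$.

## 6. Illustrative Examples

Take the isotropic design with $R\equiv1$ and $E\|X\|^4<\infty$. Assumptions 1–4 hold for squared loss, and for exponential tilting when $\tau<2$. Table 1 gives the resulting constants; Section B.7 has the calculations.

**Table 1.** Weights, the ratio $\kappa$, and the limit in Theorem 4.3. Here $m=1+\Delta^2/2$.

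| Entropy | $w(t)$ | $\kappa$, ideal | $\kappa$, least squares | Wald limit, if $\kappa<1$ |
|---|---|---|---|---|
| Squared loss | $1+\frac\Delta2(t^2-1)$ | $\Delta^2/m$ | $2$ | $1+\frac{\Delta^2\tau^2}{m(m+2\Delta\tau)}$ |
| Exponential tilting | $\tau^{-1/2}e^{\Delta t^2/(2\tau)}$ | $\frac{\Delta^2}{1-\Delta^2}$ | $\frac{1+\sqrt{1-\Delta^2}}{1-\Delta^2}$ | $\frac1{1-\Delta^2}$ |

With the ideal predictor, the threshold is $\tau=1+\sqrt2$ for squared loss and $|\tau-1|=2^{-1/2}$ for exponential tilting.

Multiplicity does not require high dimension. For $p=2$, squared loss and least-squares predictions, $H$ is a binary cubic form, so $\mathcal M_2\in\{1,3\}$. Theorem 4.2(a) gives $E\mathcal M_2=\sqrt7$. For every $\tau\ne1$, the limiting probability of three roots besides $\tilde\beta$ is thus $(\sqrt7-1)/2\approx0.82$.

Empirical likelihood and Hellinger weights violate Assumption 3 when the covariates are Gaussian. Theorems 3.1 and 4.1 cover these entropies in designs where their conditions hold, but our counts do not.

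## 7. Conclusion

Letting the balancing constraint depend on the parameter changes the nature of a calibration problem. In a correctly specified linear regression with linear predictions, the estimator solves a random eigenvector problem. A correct PS model makes its solutions equivalent to first order. In the isotropic design with a wrong PS model, they can be exponentially numerous, and the usual variance formula can fail even when there is only one.

The results have limits. The sample size tends to infinity before the dimension. The exponential counts concern expectations, except in Corollary 2(c), and Theorem 5.1 gives only a lower bound. Nonlinear predictors are not covered. It would be useful to find the exact cross-fitting threshold, and to learn how much nonlinearity in the predictor restores uniqueness.

## Supplementary Material

### A. Regularity conditions and cited results

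Let $s(u,\varphi)=(z(O;\varphi)^\top,(u^\top X)X^\top)^\top$ and $\omega(\lambda,u,\varphi)=f\{\lambda^\top s(u,\varphi)\}$.

**Assumption 1.** $E(\epsilon^2\mid O,\delta)$ is bounded, $E\|X\|^4<\infty$, and $\Sigma$ is nonsingular. Also $\hat\varphi\to\varphi^*$ in probability, and $\sqrt N(\tilde\beta-\theta_0)=N^{-1/2}\sum_i\psi_i+o_p(1)$ with $E\psi=0$ and $E\|\psi\|^2<\infty$.

**Assumption 2.** The function $f$ is smooth with $f'>0$ on an open interval. For each $u\in S^{p-1}$, at $\varphi=\varphi^*$, the matrix $E(\delta ss^\top)$ is nonsingular and $E\{(\delta\omega-1)s\}=0$ has a solution $\lambda^*(u)$, continuous in $u$. We write $\omega^*(u)=\omega\{\lambda^*(u),u,\varphi^*\}$.

**Assumption 3.** On a neighborhood of $\{(\lambda^*(u),u,\varphi^*):u\in S^{p-1}\}$, the functions $s$, $\delta\omega s$, $\delta\omega X$ and $\delta\omega XX^\top$ are almost surely defined and three times continuously differentiable in $(\lambda,u,\varphi)$. They and these derivatives are bounded by a square-integrable random variable.

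**Assumption 4.** The power series of $\zeta$ has radius of convergence greater than one.

We use four published results.

**(F1)** *Azaïs and Wschebor (2009, Theorems 6.2 and 6.4, Propositions 6.5 and 6.11).* Let $F$ be a Gaussian field from an open subset of $\mathbb R^d$ to $\mathbb R^{d'}$, with $C^2$ paths and nonsingular covariance at each point. If $d'>d$, it almost surely has no zero. If $d'=d$, its zeros are almost surely nondegenerate, and their expected number in a Borel set is the integral over that set of
$$
p_{F(x)}(0)\,E\{|\det\nabla F(x)|\mid F(x)=0\},
$$
where $p_{F(x)}$ is the density of $F(x)$. To count only zeros at which a jointly Gaussian continuous field lies in a given open set, insert the indicator of that event in the expectation.

**(F2)** *Belius et al. (2022, Theorems 1.1 and 1.2, with no deterministic external field).* Let $\zeta$ be a nonlinear power series with nonnegative coefficients, no constant term and radius of convergence greater than one. Let $H$ be centered Gaussian with covariance $\zeta(u^\top v)$ near the unit ball of $\mathbb R^p$, and let $\mathcal N_p$ count its critical points on the sphere. Write $\zeta'=\zeta'(1)$ and $\zeta''=\zeta''(1)$. If $\zeta''>\zeta'$, then $p^{-1}\log E\mathcal N_p\to\frac12\log(\zeta''/\zeta')$. If $\zeta''<\zeta'$, then $E\mathcal N_p\to2$, and the radial derivative of $H$ at its maximizer, divided by $\sqrt p$, tends in probability to $(\zeta'+\zeta'')/\sqrt{\zeta'}$.

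**(F3)** *Belius et al. (2022, Lemmas 2.1 and 2.2(ii), with Stirling's formula).* Let $\mathsf G$ be a GOE matrix of order $p-O(1)$ with off-diagonal variance one. Uniformly on compact subsets of $\{\mu^2<4\nu\}$,
$$
E|\det\{\mu I+(\nu/p)^{1/2}\mathsf G\}|\ge\exp\Bigl[p\Bigl\{\tfrac12\log\nu-\tfrac12+\frac{\mu^2}{4\nu}\Bigr\}-o(p)\Bigr].
$$

**(F4)** *Subag (2017, Corollary 2); Auffinger, Ben Arous and Černý (2013, Theorem 2.8).* Let $H$ have covariance $(u^\top v)^3$. For $e>\sqrt{8/3}$ sufficiently close to $\sqrt{8/3}$, the number of critical points with $H<-e\sqrt p$, divided by its mean, tends to one in probability. The exponential growth rate of that mean tends to $\frac12\log2-\frac13>0.0132$ as $e\downarrow\sqrt{8/3}$.

### B. Proofs

#### B.1 Proof of Theorem 3.1

At $\theta=\tilde\beta+N^{-1/2}h$, constraint (3) shows that $N^{-1/2}$ times the left side of (2) equals $\hat\xi(u)-\hat\Sigma h$. This proves (a).

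Part (b) is immediate for $p=1$. For $p\ge2$, let $v(u)=\hat\Sigma^{-1}\hat\xi(u)$, and suppose that $v(u)$ is never a multiple of $u$. Then $tu+(1-t)v(u)\ne0$ for all $t\in[0,1]$, so $v/\|v\|$ is homotopic to the identity and has degree one. But $v$ is even, so this map factors through the double cover of projective space and has even degree. This is a contradiction. Hence $v(u)=tu$ for some $u$ and $t$, and $t\neq0$ because $\hat\xi$ has no zero. By evenness, $h=tu$ satisfies (a). ∎

#### B.2 Proofs of Theorem 4.1 and Corollary 1

*The weights.* Let $\hat\Psi(\lambda,u)=N^{-1}\sum_i(\delta_i\omega_i-1)s_i$, evaluated at $\hat\varphi$, and let $\Psi$ be its population version at $\varphi^*$. By Assumption 3 and the uniform law of large numbers, $\hat\Psi\to\Psi$ in $C^1$ on a compact tube around the graph of $\lambda^*$.

On a sufficiently thin tube, $\partial_\lambda\Psi=E\{\delta f'(\lambda^\top s)ss^\top\}$ is uniformly positive definite. For each small $r$, it follows that $(\lambda-\lambda^*)^\top\Psi$ is bounded below by a positive constant on $\|\lambda-\lambda^*(u)\|=r$. With probability tending to one, the same holds for $\hat\Psi$, for all $u$ at once.

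Since $\hat\Psi$ is the gradient of a strictly convex function of $\lambda$, it has a unique zero $\hat\lambda(u)$ in that ball. The corresponding weights satisfy the optimality conditions for (1), so they are the calibration weights. Thus $\hat\lambda\to\lambda^*$ uniformly, and implicit differentiation gives convergence in $C^1$. Consequently
$$
\hat A(u)=N^{-1}\sum_i\delta_i\hat\omega_i(u)X_iX_i^\top
$$
converges to $A$ in $C^1$.

*The field.* Put $\mathbb Z_N(\lambda,u,\varphi)=N^{-1/2}\sum_i\delta_i\epsilon_i\omega_i(\lambda,u,\varphi)X_i$. The summands and their first two derivatives have mean zero. They are Lipschitz in a finite-dimensional parameter, with a square-integrable Lipschitz constant, so they form Donsker classes (van der Vaart, 1998, Example 19.7). Hence $\mathbb Z_N$ converges weakly in $C^2$, jointly with $\sqrt N(\tilde\beta-\theta_0)$. Now
$$
\hat\xi(u)=\mathbb Z_N\{\hat\lambda(u),u,\hat\varphi\}-\hat A(u)\sqrt N(\tilde\beta-\theta_0).
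$$
Stochastic equicontinuity and the chain rule give the uniform expansion and the weak convergence in $C^1$. The implicit function theorem makes $\lambda^*$ three times differentiable, so $\xi$ has $C^2$ paths.

*The roots.* Suppose $\operatorname{Var}\xi(u)$ is nonsingular. By (F1) in local charts, $\xi$ has no zero on the sphere. The zeros of $F(h)=\xi(h/\|h\|)-\Sigma h$ therefore lie in a compact annulus. They are nondegenerate by (F1), and so finite in number. At least one exists by the argument of B.1.

Pass to an almost surely convergent representation. The zeros of $F_N(h)=\hat\xi(h/\|h\|)-\hat\Sigma h$ eventually lie in a fixed compact annulus, on which $F_N\to F$ in $C^1$. Each zero of $F$ then has a neighborhood containing exactly one zero of $F_N$, these zeros converge, and eventually $F_N$ has no others. Theorem 3.1(a) completes the proof of Theorem 4.1.

For Corollary 1, the weight $1/\pi=f\{g(1/\pi)\}$ has the required form and solves the population calibration equation for every $u$. That solution is unique because $f$ is strictly increasing. Hence $\omega^*(u)=1/\pi$ and $A(u)=\Sigma$. At any root,
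$$
\sqrt N(\hat\theta-\theta_0)=\sqrt N(\tilde\beta-\theta_0)+\hat\Sigma^{-1}\hat\xi(\hat u).
$$
Substituting the uniform expansion cancels the terms in $\psi$. ∎

#### B.3 Proof of Theorem 4.2

The population calibration equation involves only the respondents' law and the matrix $\tau I$. Both are orthogonally invariant. By uniqueness, the coefficient of $(u^\top X)X$ is fixed by every orthogonal map that fixes $u$, and so equals $\ell u$. This gives (4). Since $\tau\ne1$, we have $\ell\ne0$, and $w$ is strictly monotone in $t^2$. Also
$$
A(u)=\tau uu^\top+E\{R^2w(T)\}(I-uu^\top).
$$

Let $\mathbb B$ be the centered Gaussian process, indexed by functions of $(R,Z)$, with covariance $E(\mathbb B[a]\mathbb B[a'])=E(aa')$. Put $c_0=\sigma/\sqrt\rho$. For the least-squares predictor, $\psi=\delta X\epsilon/\rho$ and $\beta_\infty=c_0\mathbb B[X]$. For the ideal predictor, $\beta_\infty=0$. In both cases
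$$
\xi(u)=c_0\mathbb B[w(u^\top X)X]-A(u)\beta_\infty .
$$
The component tangent to the sphere is
$$
c_0(I-uu^\top)\,\mathbb B[\{w(u^\top X)-\bar w\}X].
$$
This is $c_0$ times the spherical gradient of the odd field $H(u)=\mathbb B[W(u^\top X)]$, whose covariance is $\zeta(u^\top v)$. The radial component is $c_0Q(u)$, where
$$
Q(u)=\mathbb B[(u^\top X)\{w(u^\top X)-\tilde w\}], \tag{5}
$$
with $\tilde w=0$ for the ideal predictor and $\tilde w=\tau$ for least squares.

The radial and tangential components are uncorrelated. Both are nondegenerate because $w$ is strictly monotone in $t^2$. Theorem 4.1 therefore applies. As $\Sigma=\tau I$, the points of $\mathcal H$ correspond bijectively to antipodal pairs of critical points of $H$, through $h=c_0Q(u)u/\tau$.

Expand $W(Rz)=\sum_{k\text{ odd}}a_k(R)\mathrm{He}_k(z)$ in Hermite polynomials. Then $\zeta(t)=\sum_kk!\,E\{a_k(R)^2\}t^k$, and
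$$
\zeta'=E[R^2\{w(T)-\bar w\}^2],\qquad \zeta''=E\{R^4w'(T)^2\}>0 .
$$
Thus $\kappa=\zeta''/\zeta'$. Parts (b) and (c) follow from (F2) and the bound $\mathcal M_p\ge1$.

For $p=2$, $H$ is stationary in the angle, with covariance $\zeta(\cos t)$. Its first two derivatives at a point are independent, with variances $\zeta'$ and $\zeta'+3\zeta''$. By (F1), the expected number of critical points on a half circle is $\{(\zeta'+3\zeta'')/\zeta'\}^{1/2}$. This proves (a). ∎

#### B.4 Proof of Corollary 2

(a) If $R\equiv1$, then $w-\bar w=w-1$ is even and has mean zero. Its Hermite expansion begins at degree two, so $Ew'(T)^2\ge2E\{w(T)-1\}^2$.

(b) Put $m_j=ER^j$. Under squared loss, $w(t)-\bar w$ is a nonzero multiple of $t^2-m_4$. Hence $\kappa=4m_6/(3m_6-m_4^2)>4/3$.

(c) Here $w=1+\frac\Delta2\mathrm{He}_2$ and $W=\frac\Delta6\mathrm{He}_3$. Thus $H$ has covariance $\Delta^2(u^\top v)^3/6$, and (5) gives $Q=3H$. By (F4), with probability tending to one there are at least $e^{0.013p}$ critical points with
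$$
H<-\sqrt{8/3}\,|\Delta|\sqrt{p/6}=-\tfrac23|\Delta|\sqrt p .
$$
No two are antipodal, since $H$ is odd. At each of them, $\|h\|=c_0|Q|/\tau\ge2c_0|\Delta|\sqrt p/\tau$. ∎

#### B.5 Proof of Theorem 4.3

Put $\zeta_\parallel=E\{T^2w(T)^2\}=\varrho\zeta'$. The vector $u$ is an eigenvector of $V(u)$ with eigenvalue $c_0^2\zeta_\parallel$. By Theorem 4.1, $\mathcal W^{(p)}$ is the minimum of $Q(u)^2/\zeta_\parallel$ over the critical points of $H$. With probability tending to one, these are just the maximizer $u^*$ and its antipode.

Write $H=\sum_kH_k$, where $H_k(u)=\mathbb B[a_k(R)\mathrm{He}_k(u^\top Z)]$. The extension of $H$ in (F2) is $H(ru)=\sum_kr^kH_k(u)$, with radial derivative $D(u)=\sum_kkH_k(u)$. This differs from $Q(u)$. Indeed, the identity $k\mathrm{He}_k=z\mathrm{He}_k'-\mathrm{He}_k''$ gives, at the first coordinate vector,
$$
Q=\mathbb B[Tw(T)],\qquad D=\mathbb B[Tw(T)-R^2w'(T)] .
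$$
We have $\operatorname{Var}D=\zeta'+\zeta''$. Gaussian integration by parts gives $\zeta_\parallel=\zeta'+2E\{R^2Tw(T)w'(T)\}$, so
$$
\operatorname{Cov}(Q,D)=(\zeta'+\zeta_\parallel)/2 .
$$

At the same point, the spherical gradient and Hessian of $H$ have entries, for $j,l\ge2$,
$$
\mathbb B[Rw(T)Z_j],\qquad \mathbb B[R^2w'(T)(Z_jZ_l-1_{j=l})]-D\,1_{j=l}.
$$
Let $Q^\circ=Q-D\operatorname{Cov}(Q,D)/\operatorname{Var}D$. It is uncorrelated with all these entries, hence independent of them, and its variance is at most $\zeta_\parallel$.

By (F1) and isotropy, the expected number of critical points with $|Q^\circ|>t\sqrt p$ equals $E\mathcal N_p\,P(|Q^\circ|>t\sqrt p)$. This tends to zero for every $t>0$. Combining this with (F2),
$$
\frac{Q(u^*)}{\sqrt p}\longrightarrow\frac{\operatorname{Cov}(Q,D)}{\operatorname{Var}D}\cdot\frac{\zeta'+\zeta''}{\sqrt{\zeta'}}=\frac{\zeta'+\zeta_\parallel}{2\sqrt{\zeta'}} .
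$$
Squaring and dividing by $\zeta_\parallel$ gives the stated limit.

If $f>0$, then $w(RZ_1)^2$ is strictly monotone in $Z_1^2$ for each $R$, in a direction not depending on $R$. Hence $\zeta_\parallel-\zeta'=E\{R^2(Z_1^2-1)w(T)^2\}\ne0$. For $\varrho\ne1$ the limit exceeds one, whereas any fixed quantile of $\chi^2_p$, divided by $p$, tends to one. ∎

#### B.6 Proof of Theorem 5.1

*Step 1: The limiting equation.* Put $n=\rho N$ and let $\hat\beta$ be the complete-case least-squares estimator. Write
$$
\theta=\hat\beta-\sigma v/\sqrt n,\qquad \hat\beta^{(-k)}=\hat\beta+\sigma\hat\eta_k/\sqrt n .
$$
Within fold $k$, consider the sums of $\delta_i\epsilon_iX_i$ and of $\delta_i\epsilon_i$ times the third Hermite tensor of $X_i$, both multiplied by $\sqrt K/(\sigma\sqrt n)$. They converge jointly to independent Gaussian elements $S_k$ and $J_k$, independent across folds. Here $S_k\sim N(0,I)$, and $J_k$ is a symmetric tensor with
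$$
E\{J_k(a_1,a_2,a_3)J_k(b_1,b_2,b_3)\}=\sum_{\varpi}\prod_{j=1}^3a_j^\top b_{\varpi(j)}, \tag{6}
$$
the sum being over permutations.

Let $S=K^{-1/2}\sum_kS_k$. Then $\sqrt n(\hat\beta-\theta_0)/\sigma$ converges to $S$, and $\hat\eta_k$ converges to $\eta_k=(S-\sqrt KS_k)/(K-1)$. Note that $\sum_k\eta_k=0$ and $\eta_k\sim N\{0,I/(K-1)\}$. Put $v_k=v+\eta_k$, $C=K^{-1}\sum_k\eta_k\eta_k^\top$ and $q=\operatorname{tr}C$.

The limiting weights in fold $k$ satisfy $\rho\omega=\alpha+(\lambda^\top X)(v_k^\top X)$. Gaussian fourth moments turn the constraints into $\alpha=1-\lambda^\top v$ and
$$
M(v)\lambda=\Delta v,\qquad M(v)=(\|v\|^2+q)I+vv^\top+2C. \tag{7}
$$
Define
$$
A_k=E(\rho\omega XX^\top\mid\delta=1)=(1+\lambda^\top\eta_k)I+\lambda v_k^\top+v_k\lambda^\top .
$$

Multiply (2) by $\sqrt n/(\sigma N)$, and in fold $k$ write
$$
Y-X^\top\theta=\epsilon-X^\top(\hat\beta^{(-k)}-\theta_0)+X^\top(\hat\beta^{(-k)}-\theta).
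$$
Summed over folds, the three terms converge respectively to
$$
K^{-1/2}\sum_k\{J_k(\lambda,v_k,\cdot)+A_kS_k\},\qquad -K^{-1}\sum_kA_k(S+\eta_k),\qquad \tau v,
$$
the last by the balancing constraint. We have $K^{-1/2}S_k-K^{-1}(S+\eta_k)=-\eta_k$ and $\sum_kA_k\eta_k=K(qI+2C)\lambda$. The limit is therefore
$$
F(v)=\tau v-K(qI+2C)\lambda(v)+K^{-1/2}\sum_kJ_k\{\lambda(v),v_k,\cdot\}.
$$

The finite-sample equation is a rational function of $v$ and finitely many statistics that converge jointly, and $M(v)$ is positive definite. The convergence thus holds in $C^1$ on compact sets. Nondegenerate zeros persist, so by Fatou's lemma it suffices to bound their expected number for $F$ from below.

*Step 2: Block structure.* Put $v=\sqrt p\,x$ and $\eta_k=\sqrt p\,e_k$. From now on compute $C$, $q$, $M$ and $\lambda$ from $(x,e_1,\dots,e_K)$ by the same formulas, and let $x_k=x+e_k$. Then $\bar F(x)=F(\sqrt p\,x)/\sqrt p$ equals $m(x)+p^{-1/2}\mathcal J(x)$, where
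$$
m(x)=\tau x-K(qI+2C)\lambda,\qquad \mathcal J(x)=K^{-1/2}\sum_kJ_k(\lambda,x_k,\cdot).
$$

Condition on the $e_k$, which are independent of the $J_k$. For $p\ge K$ they span a space $L$ of dimension $K-1$. Their Gram matrix tends in probability to that of a centered regular simplex with $q=1/(K-1)$.

For $x\notin L$, let $\mathcal E=L+\mathbb Rx$. The vectors $\lambda$ and $m$, and their derivatives along $\mathcal E$, lie in $\mathcal E$. For $d\perp\mathcal E$, differentiating (7) gives
$$
\partial_d\lambda=cd,\qquad c=\frac{\Delta-x^\top\lambda}{\|x\|^2+q}.
$$
By (6), tensor components with different numbers of indices in $\mathcal E$ are independent. This has three consequences.

1. The covariance of $\mathcal J(x)$ is block diagonal. It equals $\gamma I$ on $\mathcal E^\perp$ and some $\Gamma\succeq\gamma I$ on $\mathcal E$, where $\gamma=K^{-1}\sum_k\{\|\lambda\|^2\|x_k\|^2+(\lambda^\top x_k)^2\}$.
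2. The $\mathcal E^\perp\times\mathcal E^\perp$ block of $\nabla\bar F(x)$ is $B=\mu I+(\nu/p)^{1/2}\mathsf G$, where $\mu=\tau-Kqc$ and $\nu=K^{-1}\sum_k\|cx_k+\lambda\|^2$. It is independent of $\bar F(x)$ and of the other blocks.
3. Components with all three indices in $\mathcal E$ enter only the $\mathcal E$-part of $\bar F(x)$ and the $\mathcal E\times\mathcal E$ block of $\nabla\bar F(x)$.

The quantities $c,\gamma,\Gamma,\mu,\nu$ and $m$ depend continuously on the configuration $(x,e_1,\dots,e_K)$ in the $K$-dimensional space $\mathcal E$, and not on $p$.

Fix $r>0$. In the *reference configuration*, the $e_k$ form the limiting simplex, $x\perp L$ and $\|x\|=r$. There $c=\Delta/(2r^2+q)$, $\lambda=cx$ and $m=\mu x$. With $y=\tau(2r^2+q)/\Delta-Kq$,
$$
\mu=cy,\qquad \gamma=c^2r^2(2r^2+q),\qquad \nu=c^2(4r^2+q),\qquad \Gamma x=2c^2r^2(3r^2+q)x. \tag{8}
$$

*Step 3: The small block costs only a polynomial factor.* We claim that, near the reference configuration,
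$$
E\{|\det\nabla\bar F(x)|\mid\bar F(x)=0\}\ge c_1p^{-K/2}E|\det B|, \tag{9}
$$
with $c_1>0$ not depending on $p$.

For a tuple $j=(j_1,\dots,j_K)$ of symmetric tensors on $\mathcal E$, let $\mathcal J^j$ be the map on $\mathcal E$ obtained by substituting $j_k$ for $J_k$. We first find a $j$ for which $\mathcal J^j(x)=0$ and $\nabla\mathcal J^j(x)$ is invertible.

Work in the reference configuration, with $\hat x=x/r$. Differentiation in a fixed direction maps cubic forms onto quadratic forms, so there is a symmetric tensor $j'$ with $j'(e_1-e_2,\cdot,\cdot)=\sqrt K\,I$. Set every $j_k=-K^{-1/2}r^{-1}\hat x^{\otimes3}$, then add $j'$ to $j_1$ and subtract it from $j_2$. For $x'\in\mathcal E$ this gives
$$
\mathcal J^j(x')=\lambda(x')-r^{-1}\{\hat x^\top\lambda(x')\}(\hat x^\top x')\hat x .
$$
This map vanishes at $x$. Its derivative there sends $\hat x$ to $-c\hat x$ and acts on $L$ as $c(r^2+q)\{(r^2+q)I+2C\}^{-1}$, so it is invertible.

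The linear map $j\mapsto\mathcal J^j(x)$ is onto $\mathcal E$, because $\Gamma$ is nonsingular. Its kernel therefore varies continuously with the configuration. Projecting onto this kernel gives, in every nearby configuration, a unit tuple $j$ with $\mathcal J^j(x)=0$ and $|\det\nabla\mathcal J^j(x)|$ bounded below.

Let $\chi\sim N(0,1)$ be the coordinate of $(J_1,\dots,J_K)$ along this tuple, in the Euclidean structure for which (6) is a standard Gaussian law. It does not enter $\bar F(x)$. Given all other coordinates, $\det\nabla\bar F(x)$ is a polynomial of degree $K$ in $\chi$ with leading coefficient
$$
p^{-K/2}\det\{\nabla\mathcal J^j(x)\}\det B .
$$
Over monic polynomials $P$ of degree $K$, the infimum of $E|P(\chi)|$ is positive, by equivalence of norms in finite dimension. This proves (9).

*Step 4: The Rice integral.* Suppose $y^2<4(4r^2+q)$, so that $\mu^2<4\nu$. Fix a small $\varepsilon>0$. Restrict to the event, of probability tending to one, that the Gram matrix of the $e_k$ is within $\varepsilon$ of its limit.

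Apply (F1) on the set of $x$ whose projection on $L$ has norm less than $\varepsilon$ and whose projection on $L^\perp$ has norm within $\varepsilon$ of $r$. This set has volume at least $(2\pi er^2/p)^{p/2}e^{-o(p)}$. On it,
$$
p_{\bar F(x)}(0)=\Bigl(\frac p{2\pi}\Bigr)^{p/2}\gamma^{-(p-K)/2}(\det\Gamma)^{-1/2}\exp\Bigl(-\frac p2\,m^\top\Gamma^{-1}m\Bigr).
$$
Multiply the volume, this density and the bound from (9) and (F3). Let $p\to\infty$ and then $\varepsilon\to0$. By (8),
$$
\Theta\ge\frac12\log\frac{4r^2+q}{2r^2+q}-\frac{y^2r^2}{4(3r^2+q)(4r^2+q)},\qquad q=\frac1{K-1}. \tag{10}
$$

If $\tau/\Delta<K$, choose $r>0$ with $2r^2+q=Kq\Delta/\tau$. Then $y=0$, and (10) equals $\frac12\log\{2-\tau/(K\Delta)\}>0$.

If $K\le\tau/\Delta<K+2\sqrt{K-1}$, put $y_0=q(\tau/\Delta-K)$, so that $y_0^2<4q$. For small $r$, the condition on $y$ holds, and the right side of (10) is
$$
\frac{r^2}q\Bigl(1-\frac{y_0^2}{4q}\Bigr)+O(r^4)>0 . \qquad∎
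$$

#### B.7 Calculations for Table 1

For squared loss, $w$ is a polynomial and Assumptions 2–4 are immediate. The identities $E\mathrm{He}_2^2=2$ and $E\mathrm{He}_2^3=8$ give
$$
Ew^2=1+\Delta^2/2,\qquad Ew'^2=\Delta^2,\qquad E(T^2w^2)=Ew^2+2\Delta\tau .
$$

For exponential tilting, $w$ is the density ratio of $N(0,\tau)$ to $N(0,1)$, and $\ell=\Delta/(2\tau)$. When $\tau<2$ we have $\ell<1/4$. A polynomial in $\|X\|$ times $\exp[\{\max(\ell,0)+\varepsilon\}\|X\|^2]$ then supplies the envelope for respondents in Assumption 3, for small $\varepsilon$.

A Gaussian integral gives $\zeta'(t)=(1-\Delta^2t^2)^{-1/2}-\bar w$, with $\bar w\in\{0,1\}$. This verifies Assumption 4 and yields both values of $\kappa$. Finally, $\varrho=\tau/(2-\tau)$.
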